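# EVENTUAL CONSISTENCY OF POLYHEDRAL DISCRETE SYSTEMS WITH ALGEBRAICALLY VARYING COEFFICIENTS

Claude

*Autonomous unpublished manuscript*

## INTRODUCTION

Let $F_k$ be a sequence of set-valued maps of $\mathbb R^n$ whose graphs are cut out by $m$ linear inequalities, so that the discrete inclusion $x_{k+1}\in F_k(x_k)$ takes the form

$$A(k)x_k+B(k)x_{k+1}\geqslant c(k).$$

Some prescribed rows may be strict. We call the system *eventually consistent* if some real sequence satisfies it for all sufficiently large $k$. We give a necessary and sufficient condition for this property when the coefficients are convergent Puiseux series in $1/k$. We prove that the property is decidable when they are algebraic functions of $k$ over $\mathbb Q$, for instance polynomials with rational coefficients.

Consistency enters Sach's theory of optimality conditions [1] twice. The main theorem of [1] assumes that a linearized inclusion stays consistent under small perturbations, and it concludes that an adjoint inclusion has a suitable trajectory. Both inclusions depend on $k$ in general, even when the original one does not. For polyhedral data and a fixed horizon these are questions of linear programming. On an unbounded horizon, consistency is difficult already for constant coefficients, where it is known as the termination problem for linear constraint loops [2]. Tiwari [3] and Braverman [4] treated single-valued maps. Leike and Heizmann [5] introduced certificates built from geometric sequences, and Guilmant, Lefaucheux, Ouaknine and Worrell [6] settled the case $n\leqslant 2$. The general case of constant coefficients was solved only recently: a consistent system has an exponential-polynomial trajectory [7], and consistency is decidable [7, 8].

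For variable coefficients, the asymptotic theory of linear *equations* goes back to Birkhoff and Trjitzinsky [9]. For *inequalities*, oscillation theory provides many tests for special types of systems [10], but we know of no general criterion. The main result of this paper, Theorem 3.1, gives one for the coefficients described above. It also shows that any trajectory, however irregular, can be replaced by one in which the slack of each inequality is either eventually zero or asymptotic to

$$C\,(k!)^{\mu}\lambda^k e^{q(k)}k^{\beta}(\log k)^r .$$

The resulting decision procedure, Theorem 5.1, contains the decidability theorem of [7, 8] over the reals as the special case of constant coefficients. The initial time and state are free throughout, and no complexity bound is claimed.

Section 1 introduces levels of growth and proves auxiliary results on difference operators. Section 2 gives two sufficient conditions for a system of recurrences to have a positive solution. Theorem 3.1, stated in Section 3, says that these two conditions account for all eventually consistent systems. Its proof occupies Section 4. It uses the test function method, familiar from differential inequalities [11], and a refinement of Landau's theorem on Dirichlet series with nonnegative coefficients [12]. Section 5 contains the algorithm.

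## § 1. RELATIONS AND LEVELS OF GROWTH

Sequences that agree for all large $k$ are identified, and inequalities between sequences are meant for all large $k$. Thus $f\neq0$ means that infinitely many terms of $f$ are nonzero. A sequence is *moderate* if it is $O(k^b)$ for some real $b$, and *flat* if it is $O(k^b)$ for every real $b$.

Let $\mathbb F$ be the field of real series $\sum_{j\geqslant j_0}c_jk^{-j/p}$, $p=1,2,\dots$, that converge for large $k$. It contains all real algebraic functions of $k$ and is ordered by eventual sign. We write $\mathbb F_+$ for its positive elements and $\deg a$ for the leading exponent of $a$.

Let $(\sigma f)(k)=f(k+1)$, and let $R=\mathbb F[\sigma]$ be the ring of operators $L=\sum_{j=0}^d a_j\sigma^j$. The adjoint of $L$ is $L^*y=\sum\sigma^{-j}(a_jy)$. The ring $R$ is left and right Euclidean, and it has a skew field of fractions $\mathbb D$ [13].

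For a finite set $I$, a row $L\in R^I$ acts on a column of sequences by $Lf=\sum L_if_i$. By a *module* we mean a left submodule $M\subset R^I$; it is free of finite rank. A *solution* of $M$ is a column annihilated by all rows of $M$. To an ordered partition $I=I_1\cup\dots\cup I_q$ we associate the modules

$$M_j=\{(L_i)_{i\in I_j}:\ L\in M,\ L_i=0\text{ for }i\in I_1\cup\dots\cup I_{j-1}\}.\tag{1.1}$$

DEFINITION 1.1. *A sequence is* of Birkhoff type *if it is asymptotic to*

$$C\,(k!)^{\mu}\lambda^k e^{q(k)}k^{\beta}(\log k)^r,$$

*where $C,\lambda>0$, $\mu\in\mathbb Q$, $\beta\in\mathbb R$, $r$ is a nonnegative integer, and $q$ is a real polynomial of degree less than $p$ in some $k^{1/p}$.*

For $u\in\mathbb F_+$, let $w_u$ be a positive solution of $\sigma w=uw$. Summing the expansion of $\log u$ shows that $w_u$ is of Birkhoff type. The substitution $\sigma\mapsto u\sigma$ defines an automorphism $L\mapsto L^u$ of $R$, and $L(w_uf)=w_uL^uf$. We put

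$$L[u]=Lw_u/w_u\in\mathbb F .$$

Write $u\approx u'$ if $u/u'=1+O(1/k)$. The equivalence classes in $\mathbb F_+$, called simply *classes*, are totally ordered. Write $u\ll u'$ if $u<u'$ and the classes differ. The ratio $w_u/w_{u'}$ is asymptotic to some $Ck^\beta$ if $u\approx u'$, and it is flat if $u\ll u'$.

DEFINITION 1.2. *A* cut *is a division of the set of classes into a lower and an upper part. It is* extreme *if one of the parts is empty. A* level *is a class or a cut. A* neighbourhood *of a level $\kappa$ is an interval $[u',u'']$ of $\mathbb F_+$ whose endpoints have classes strictly below and strictly above $\kappa$. For an extreme cut, the missing endpoint is omitted.*

Levels are totally ordered in the obvious way, and we write $u<\kappa$ when the class of $u$ is below $\kappa$. Taking geometric means, we see that every neighbourhood contains infinitely many whole classes.

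Every sequence $f\ne0$ has a level $\kappa$. If $f/w_u$ is moderate but not flat for some $u$, then $\kappa$ is the class of $u$. Otherwise $\kappa$ is the cut whose upper part consists of the classes for which $f/w_u$ is flat. In both cases $f/w_u$ is flat for $u>\kappa$ and is not moderate for $u<\kappa$.

We call $f$ *negligible at $\kappa$* if it is zero or has level below $\kappa$. If $\kappa$ is the class of $u$, this means that $f/w_u$ is flat. If $\kappa$ is a cut, it means that $f=0$ or that $f/w_u$ is moderate for some $u<\kappa$. Hence the sequences negligible at $\kappa$ are stable under addition and under $R$.

Put $\theta=k(\sigma-1)$. A nonzero operator can be written as $L=\sum b_j\theta^j$. Let $\deg L=\max\deg b_j$. The *indicial polynomial* of $L$ is $\operatorname{in}L(z)=\sum c_jz^j$, where $c_j$ is the coefficient of $k^{\deg L}$ in $b_j$. Since $Lk^z=k^{z+\deg L}(\operatorname{in}L(z)+\text{negative powers of }k)$, we have

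$$\deg LL'=\deg L+\deg L',\qquad \operatorname{in}(LL')(z)=\operatorname{in}L(z+\deg L')\cdot\operatorname{in}L'(z).\tag{1.2}$$

We shall use the formal factorization theorem ([14]; see also [15, Ch. 6]). It states that every $L\in R$ of order $d$, with leading coefficient $a$, can be written as

$$L=a(\sigma-v_1)\cdots(\sigma-v_d),\tag{1.3}$$

where the $v_j$ are formal complex Puiseux series in $1/k$, possibly zero.

The notations $\approx$, $L^v$ and $\operatorname{in}$ extend to formal complex series $v\neq0$. From (1.2) and $v\sigma-v_j=(v-v_j)+(v/k)\theta$ we obtain:

$$\text{the polynomial }\operatorname{in}L^v\text{ has degree }\#\{j:v_j\approx v\}.\tag{1.4}$$

DEFINITION 1.3. *The class of $u\in\mathbb F_+$ is* critical *for $L$ if $v_j\approx u$ for some $j$.*

By (1.4) this does not depend on the factorization. By Borel's lemma we may represent each $v_j$ by a smooth function of the real variable $k$ whose asymptotic expansion is $v_j$ and can be differentiated termwise. We represent the zero series by $0$. Then (1.3) holds up to an operator with flat coefficients.

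LEMMA 1.1. (a) *Let $P$ be a matrix over $R$ with linearly independent rows. There is a number $C$ such that, for every $b$ and every $f=O(k^b)$, the equation $Pg=f$ has a solution $g=O(k^{b+C})$.*

(b) *Let $M\subset R^I$ and $I'\subset I$. Suppose that $f'=(f_i)_{i\in I'}$ is annihilated by the rows of $M$ supported in $I'$, and that $f'/w_u$ is moderate. Then $f'$ extends to a solution $f$ of $M$ with $f/w_u$ moderate.*

*Proof.* (a) Clearing denominators in a right inverse of $P$ over $\mathbb D$, we get $PQ=L\cdot\mathrm{Id}$ with $Q$ over $R$ and $L\ne0$. So it suffices to treat a single operator $L$, which we may assume monic.

Consider first $(\sigma-v)g=f$ on $k\geqslant k_0$, where $v$ is one of the $v_j$. The case $v=0$ is trivial. Otherwise let $\sigma H=vH$, $H\ne0$. Choose $b'\in\{b+2,b+3\}$ so that the expansion of $|v|(1+1/k)^{-b'}$ is not $1$. Then $|H(k)|k^{-b'}$ is eventually monotone. According as it decreases or increases, put

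$$g(k)=H(k)\sum_{j=k_0}^{k-1}\frac{f(j)}{H(j+1)}\qquad\text{or}\qquad g(k)=-H(k)\sum_{j\geqslant k}\frac{f(j)}{H(j+1)} .$$

In both cases $|g(k)|\leqslant k^{b'}\sum_{j\geqslant k_0}|f(j)|(j+1)^{-b'}$.

Hence $L_0=\prod(\sigma-v_j)$ has a right inverse $G$ from the sequences $O(k^b)$ to the sequences $O(k^{b+3d})$. It is bounded in the weighted supremum norms on $k\geqslant k_0$, uniformly in large $k_0$. The operator $E=L-L_0$ has flat coefficients, so $\|EG\|<1$ for large $k_0$. The real part of $G(1+EG)^{-1}f$ is the required solution.

(b) Replacing $M$ by $M^u$, we may take $u=1$. Lift a basis of the projection of $M$ onto $R^{I\setminus I'}$ to rows $(P',P'')$ of $M$. These rows, together with those supported in $I'$, generate $M$. It remains to solve $P''g=-P'f'$ by (a). Q.E.D.

The next lemma attaches a sign to an operator at a noncritical level. It also provides test sequences that pass from one rate of growth to another while preserving this sign.

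LEMMA 1.2. *Let $L_1,\dots,L_r\in R$ be nonzero, and let $\kappa$ be a level that is not a critical class of any of them.*

(a) *There are a neighbourhood $J$ of $\kappa$ and signs $\varepsilon_i=\pm1$ such that $\varepsilon_iL_i[u]>0$ for all $u\in J$.*

(b) *If $\kappa$ is not extreme, then $J$ and a number $C$ can be chosen with the following property. Let $u_-<u_+$ belong to $J$, and put $y^\pm=1/\sigma w_{u_\pm}$. Then there exist $k_0$ and, for every large $N$, a positive sequence $y_N=O(y^+)$ that coincides with $y^-$ for $k\leqslant N$ and satisfies*

$$y_N(k)\leqslant y^-(k),\qquad \varepsilon_i(L_i^*y_N)(k)\geqslant k^{-C}y_N(k)\qquad(k\geqslant k_0).$$

*Proof.* For large $C$, the sign of $L[u]$ is that of the highest nonzero coefficient of $L$ when $u\geqslant k^C$, and that of the lowest one when $u\leqslant k^{-C}$. This settles the extreme cuts.

Let $\kappa$ be nonextreme. Let $v_1,v_2,\dots$ be all the functions occurring in the factorizations of the $L_i$, and put $v_0=0$. We claim that there is a real smooth function $\rho$, with a termwise differentiable Puiseux expansion, having the following property. For every $T\geqslant1$ there is a neighbourhood $J_T=[u',u'']$ of $\kappa$ such that, for all large $k$ and all real $u\in[u'(k),u''(k)]$,

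$$Tu/k\leqslant|u-\rho|\leqslant2|u-v_j|\qquad(j\geqslant0).\tag{1.5}$$

Suppose that $\kappa$ is the class of $u_*$. Choose a rational $\delta\in(0,1/2)$ with $|v_j-u_*|\geqslant u_*k^{2\delta-1}$ for all $j$. Then take $\rho=u_*(1-2k^{\delta-1})$ and the endpoints $u_*(1\pm k^{\delta-1})$.

Suppose that $\kappa$ is a cut. A positive formal series is compared with $\kappa$ through its long truncations, and nonpositive series count as lying below $\kappa$. Among the series $\operatorname{Re}v_j$, let $\rho_1$ be the largest below $\kappa$ and $\rho_2$ the smallest above it, or $+\infty$ if there is none. If $(\rho_1+\rho_2)/2$ lies above $\kappa$, take $\rho=\rho_1$ and choose

$$\rho_1(1+2T/k)<u'<\kappa<u''<(\rho_1+\rho_2)/2 .$$

This is possible because multiplication by $1+2T/k$ preserves classes. Otherwise take $\rho=\rho_2$ and argue symmetrically. The claim is proved, and we may assume $J_T\subset J_1$.

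Let $u_-<u_+$ lie in $J_T$. Fix a smooth $\chi:\mathbb R\to[0,1]$ equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. Define $u_N$ by

$$u_N-\rho=(u_--\rho)\Big(\frac{u_+-\rho}{u_--\rho}\Big)^{\chi(\log k/\log N)} .$$

Then $u_-\leqslant u_N\leqslant u_+$, with $u_N=u_-$ for $k\leqslant N$ and $u_N=u_+$ for $k\geqslant N^2$. Let $y_N=y^-$ for $k\leqslant N$, and continue it by $y_N(k-1)=u_N(k)y_N(k)$. Clearly $y_N\leqslant y^-$ and $y_N=O(y^+)$.

Let $d$ bound the orders of the $L_i$. The following estimates hold for real $k\geqslant k_0$, where $k_0$ may depend on $T$ and $u_\pm$ but not on $N$. The implied constants depend on none of $T,u_\pm,N$.

By (1.5) with $j=0$, the leading exponents of $u_\pm-\rho$ lie in a fixed bounded set. The $l$-th derivative of $\chi(\log k/\log N)$ is $O(k^{-l}/\log k)$ for $l\geqslant1$. Hence the $l$-th derivative of $\log|u_N-\rho|$ is $O(k^{-l})$ for $1\leqslant l\leqslant d$. Put $\eta_j=u_N-v_j=(u_N-\rho)+(\rho-v_j)$. Both summands are $O(|\eta_j|)$ by (1.5), and the second has a fixed expansion, possibly zero. Therefore

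$$\eta_j^{(l)}=O(k^{-l}|\eta_j|)\quad(l\leqslant d),\qquad u_N/k\leqslant 2|\eta_j|/T .\tag{1.6}$$

Let $L$ be one of the $L_i$, factored as in (1.3). We have

$$(\sigma^{-1}-v_j)(gy_N)=\big(\eta_jg+u_N(\sigma^{-1}g-g)\big)y_N .$$

Starting from $g_0=a$, define $g_j=\eta_jg_{j-1}+u_N(\sigma^{-1}g_{j-1}-g_{j-1})$, and put $\pi_j=a\eta_1\cdots\eta_j$. Leibniz's rule and (1.6) give, by induction on $j$,

$$(g_j-\pi_j)^{(l)}=O(T^{-1}k^{-l}|\pi_j|)\qquad(l\leqslant d-j).$$

Since $|\eta_j|\geqslant u'/2k$, the flat error in (1.3) can be absorbed. We obtain

$$L^*y_N/y_N=a\prod_j(u_N-v_j)\,\big(1+O(1/T)\big).\tag{1.7}$$

The same computation with $\sigma$ in place of $\sigma^{-1}$ gives $L[u_\pm]=a\prod(u_\pm-v_j)(1+O(1/T))$.

Fix $T$ large and put $J=J_T$. The left side of (1.7) is a polynomial in shifts of $u_N$ and of the coefficients of $L$. It is thus a real continuous function of real $k\geqslant k_0$, and by (1.7) it has no zeros. It has the sign of $L[u_-]$ for $k\leqslant N$ and the sign of $L[u_+]$ for $k\geqslant N^2$. These signs therefore agree, which proves (a). Its modulus is at least $k^{-C}$, with $C$ depending only on $J$ and $L$, which proves (b). Q.E.D.

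We call $\varepsilon_i$ the *sign of $L_i$ at $\kappa$*. Finally, we need Gordan's alternative without commutativity.

LEMMA 1.3. *Let $V$ be a left subspace of rows indexed by $I$ over an ordered skew field, and let $I'\subset I$. Then either $V$ annihilates a column $v$ with $v_i>0$ for all $i\in I'$, or $V$ contains a nonzero nonnegative row supported in $I'$.*

*Proof.* Write the columns annihilated by $V$ as $Qz$. Then $V$ consists of the rows annihilating $Q$. Eliminate $z_1,z_2,\dots$ from the inequalities $(Qz)_i>0$, $i\in I'$, by the Fourier–Motzkin method. This uses only addition and left multiplication by positive elements. It ends either with a solution or with a nontrivial nonnegative combination reading $0>0$. Q.E.D.

## § 2. SUFFICIENT CONDITIONS FOR THE EXISTENCE OF POSITIVE SOLUTIONS

Let $M\subset R^I$ be a module. For each inclusion-minimal support of a nonzero row of $M$, fix one row of $M$ with that support. It is unique up to a left factor from $\mathbb D$. These finitely many rows are the *circuits* of $M$. A class is *critical for $M$* if it is critical for a nonzero entry of some circuit.

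DEFINITION 2.1. *Let the class of $u$ be noncritical for $M$. We say that $M$ satisfies the* sign condition *at $u$ if every circuit $L$ has two entries with $L_i[u]>0>L_j[u]$.*

PROPOSITION 2.1. *Suppose that $M$ satisfies the sign condition at $u$, and let $u\ll u''$. Then $M$ has a solution $(a_iw_{u'})_{i\in I}$ with $a_i\in\mathbb F_+$ and $u\ll u'\ll u''$.*

*Proof.* Let $\kappa$ be the cut immediately above the class of $u$. By Lemma 1.2, every nonzero operator has a sign at $\kappa$. The positive operators are clearly closed under addition.

They are also closed under multiplication. Given positive $L,L'$, choose $v\in\mathbb F_+$ whose whole class lies in a neighbourhood of $\kappa$ on which $L$, $L'$ and $LL'$ have constant signs. With $g=L'[v]>0$ we have $v\,\sigma g/g\approx v$, and so

$$(LL')[v]=g\,L[v\,\sigma g/g]>0 .$$

Thus $R$ is an ordered ring. Its order extends to the skew field of fractions $\mathbb D$ [16, Ch. VI].

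Suppose that $\mathbb DM$ contains a nonzero nonnegative row, and take such a row $L$ with the smallest support. If a nonzero $L'\in\mathbb DM$ had strictly smaller support, we could assume that $L'$ has a positive entry. Then $L-\min_{L_i'>0}(L_iL_i'^{-1})L'$ would contradict the choice of $L$. Hence $L$ is a multiple of a circuit. This contradicts the sign condition, because every neighbourhood of $\kappa$ meets the class of $u$.

Lemma 1.3 now gives a positive column $Q\in\mathbb D^I$ with $MQ=0$. Multiplying on the right by a positive common denominator, we may assume $Q\in R^I$. Choose $u'$ with $u\ll u'\ll u''$ and $Q_i[u']>0$ for all $i$. Then $(Q_iw_{u'})$ is the required solution. Q.E.D.

At critical classes we must also compare powers of $k$. For a *weight* $\alpha\in\mathbb R^I$ and a nonzero row $L$, put

$$\deg_\alpha L=\max_i(\deg L_i+\alpha_i).$$

Let $\operatorname{in}_\alpha L$ be the row whose $i$-th entry is $\operatorname{in}L_i(z+\alpha_i)$ if the maximum is attained at $i$, and $0$ otherwise.

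DEFINITION 2.2. *Let the rows of a matrix $P$ form a basis of $M$, and let $P_\alpha(z)$ be obtained by applying $\operatorname{in}_\alpha$ to each row. The basis is* $\alpha$-reduced *if the rows of $P_\alpha$ are linearly independent over $\mathbb R(z)$.*

The next lemma is proved by a row reduction of the kind used for systems of difference equations in [17].

LEMMA 2.1. *Every module has an $\alpha$-reduced basis, for every weight $\alpha$.*

*Proof.* Take any basis, and let $p$ be such that its coefficients are series in $k^{-1/p}$. The operators of degree at most $0$ with such coefficients form a ring $\mathcal O$. Since $\theta a=(\sigma a)\theta+k(\sigma a-a)$, this is a skew polynomial ring in $\theta$ over a discrete valuation ring. It is therefore Noetherian [13].

Normalize each row by an integer power of $k^{1/p}$ so that its $\alpha$-degree lies in $(-1/p,0]$. Only finitely many $\alpha$-degrees are possible in this interval. Normalized rows of different $\alpha$-degrees give rows of $P_\alpha$ with disjoint supports.

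If the basis is not reduced, there are therefore basis rows $L^{(j)}$ of a common $\alpha$-degree $e$, and polynomials $W_j$ without common factor, such that

$$\sum_jW_j(z+e)\operatorname{in}_\alpha L^{(j)}=0.\tag{2.1}$$

Complete $(W_j)$ to a matrix $W$ invertible over $\mathbb R[z]$, and apply $W(\theta)$ to these rows. We obtain a new basis with the same $\mathcal O$-span. By (1.2), no $\alpha$-degree increases and at least one decreases. If some $\alpha$-degree leaves $(-1/p,0]$, we normalize again, which strictly enlarges the $\mathcal O$-span.

Only finitely many steps can occur between two normalizations. All the spans lie in the finitely generated $\mathcal O$-module of rows of $\alpha$-degree at most $0$. Hence the process stops. Q.E.D.

*Remark 2.1.* The construction does not change $p$. Moreover, the nonzero entries of $\operatorname{in}_\alpha L^{(j)}$ are $\operatorname{in}L_i^{(j)}(z+e-\deg L_i^{(j)})$. So if the series occurring in the initial basis have algebraic numbers as coefficients, then $W$ can be taken with algebraic coefficients, whatever $\alpha$ may be.

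DEFINITION 2.3. *Let $P$ be an $\alpha$-reduced basis, and let $\nu$ be the sum of the orders of its rows. The pair $(\alpha,P)$ is* positive *if there is a column $h(\tau)$ of real polynomials of degree at most $\nu$ such that:*

1. *$P_\alpha(d/d\tau)h=0$, and each $h_i$ is zero or has a positive leading coefficient;*
2. *for every sufficiently small $\varepsilon>0$, there is a real column $v$ with $P_\alpha(-\varepsilon)v=0$ and $v_i>0$ whenever $h_i=0$.*

*We say that $M$ satisfies the* indicial condition *if it has a positive pair.*

PROPOSITION 2.2. *If $M$ satisfies the indicial condition, then it has a solution with $f_i\sim C_ik^{\beta_i}(\log k)^{r_i}$, where $C_i>0$ and the $r_i$ are nonnegative integers.*

*Proof.* Let $(\alpha,P)$ be a positive pair, and let $e_j$ be the $\alpha$-degrees of the rows of $P$. For a real $\gamma$ and a polynomial column $h$, denote by $[\gamma,h]$ the column with entries $k^{\alpha_i+\gamma}h_i(\log k)$.

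There is a $\delta>0$, depending only on $\alpha$ and $P$, with the following property. For every $N$, the $j$-th entry of $P[\gamma,h]$ equals

$$k^{e_j+\gamma}\big(P_\alpha(\gamma+d/d\tau)h\big)_j(\log k),$$

plus finitely many terms $k^{e_j+\gamma'}\cdot(\text{polynomial in }\log k)$ with $\gamma'\leqslant\gamma-\delta$, plus $O(k^{-N})$.

Since $P_\alpha$ has independent rows, it has a polynomial right inverse up to a nonzero scalar polynomial. So each operator $P_\alpha(\gamma'+d/d\tau)$ is surjective on polynomial columns. The terms with exponent $\gamma'$ can therefore be cancelled by adding some $[\gamma',h']$, at the cost of terms with exponents at most $\gamma'-\delta$.

Suppose that $P_\alpha(\gamma+d/d\tau)h=0$. Finitely many such corrections reduce the error to $O(k^{-N})$. Taking $N$ large and applying Lemma 1.1(a), we get an exact solution with entries

$$k^{\alpha_i+\gamma}\big(h_i(\log k)+O(k^{-\delta/2})\big).$$

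Apply this to $(0,h)$ and to $(-\varepsilon,v)$ from Definition 2.3, with $\varepsilon<\delta/2$, and add the two solutions. The $i$-th entry of the sum is asymptotic to $k^{\alpha_i}h_i(\log k)$ if $h_i\neq0$, and to $v_ik^{\alpha_i-\varepsilon}$ otherwise. Q.E.D.

## § 3. CONSISTENCY OF A DISCRETE SYSTEM

Let $A,B$ be $m\times n$ matrices and $c$ a column, all with entries in $\mathbb F$. Let $S\subset\{1,\dots,m\}$. We consider the system

$$s(k):=A(k)x_k+B(k)x_{k+1}-c(k)\geqslant0,\qquad s_i(k)>0\quad(i\in S).\tag{3.1}$$

Equations, and inequalities of higher order, can be put in this form in the usual way.

DEFINITION 3.1. *A* trajectory *is a sequence in $\mathbb R^n$ satisfying (3.1) for all sufficiently large $k$. The sequences $s_i$ are its* slacks. *The system is* eventually consistent *if it has a trajectory.*

For $I\subset\{1,\dots,m\}$, consider the following equations in the unknowns $x$ and $s_i$, $i\in I\cup\{0\}$:

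$$\sigma s_0=s_0,\qquad A_ix+B_i\sigma x-c_is_0=\begin{cases}s_i,&i\in I,\\0,&i\notin I.\end{cases}\tag{3.2}$$

Let $M(I)\subset R^{I\cup\{0\}}$ be the module of those left $R$-combinations of these equations that do not involve $x$.

DEFINITION 3.2. *An element $u\in\mathbb F_+$ is* admissible *for a module $M$ in either of two cases:*

1. *its class is noncritical for $M$, and $M$ satisfies the sign condition at $u$;*
2. *its class is critical for $M$, and $M^u$ satisfies the indicial condition.*

*Example 3.1.* Let $\gamma>0$, and consider

$$x_k>0,\qquad k^2(x_{k+2}-2x_{k+1}+x_k)+\gamma x_k<0 .$$

If the coefficient $k^2$ is frozen at any positive value, the system is inconsistent. Indeed, a positive concave sequence is nondecreasing, and its second differences would then stay below a negative constant.

The two slacks of the system itself are related by the row $(k^2(\sigma-1)^2+\gamma,\ 1)$. For $\alpha=(1/2,1/2)$ we get $P_\alpha=(z^2+\gamma-1/4,\ 1)$. If $\gamma<1/4$, take $h=(1,\ 1/4-\gamma)$. If $\gamma=1/4$, take $h=(1,0)$ and $v=(-1,\varepsilon^2)$. Proposition 2.2 gives eventual consistency for all $\gamma\leqslant1/4$, which is the classical Kneser bound [10].

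THEOREM 3.1. *For a system (3.1) with coefficients in $\mathbb F$, the following are equivalent.*

(i) *The system is eventually consistent.*

(ii) *There exist a set $I\supset S$, an ordered partition $I\cup\{0\}=I_1\cup\dots\cup I_q$, and elements $u_1\gg\dots\gg u_q$ of $\mathbb F_+$ such that each $u_j$ is admissible for the module $M(I)_j$ defined by (1.1).*

(iii) *There is a trajectory with $\|x_k\|\leqslant(k!)^C$ for some $C$, each of whose slacks is either eventually zero or of Birkhoff type.*

*Moreover, given any trajectory, the trajectory in (iii) can be chosen so that exactly the same slacks are eventually zero.*

*Remark 3.1.* Every factor in Definition 1.1 can be forced. This is shown by the systems $x_{k+1}=u(k)x_k$, $x_k>0$, and $x_{k+1}=x_k+1/k$, $x_k>0$. On the other hand, the theorem shows that rates such as $\log\log k$, $\sqrt{\log k}$, $e^{(\log k)^2}$ or $2^{k^2}$ can never be forced on a slack.

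*Remark 3.2.* Suppose that the graph of a derivative $t_k$, in the sense of [1], is the cone generated by finitely many vectors $(\xi_i(k),\eta_i(k))$ with coordinates in $\mathbb F$. The adjoint inclusion $x_k^*\in t_k^*(x_{k+1}^*)$ of [1] then reads $\langle x_{k+1}^*,\eta_i(k)\rangle\geqslant\langle x_k^*,\xi_i(k)\rangle$. Theorem 3.1 therefore applies to it as well.

## § 4. PROOF OF THEOREM 3.1

We first show that the conditions of Section 2 are necessary for sequences of a single level. In Propositions 4.1 and 4.2 we assume:

(H) $M\subset R^I$ is a module; the sequences $s_i$, $i\in I$, are nonnegative, nonzero and of the same level $\kappa$; and $Ls$ is negligible at $\kappa$ for every $L\in M$.

PROPOSITION 4.1. *Assume (H). If $\kappa$ is not a critical class of $M$, then every circuit of $M$ has entries of both signs at $\kappa$.*

*Proof.* Otherwise there is a relation $\sum L_is_i=f$, over a nonempty set of indices, in which every $L_i$ is positive at $\kappa$ and $f$ is negligible. Let $d$ bound the orders of the $L_i$.

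Suppose first that $\kappa$ is not extreme, and take $J$ and $C$ from Lemma 1.2. We choose $u_-<u_+$ in $J$ as follows, with $T$ large.

- If $\kappa$ is the class of $u$, put $u_\pm=u(1\pm T/k)$.
- If $\kappa$ is a cut, take $u\in J$ with $u<\kappa$ and $f/w_u$ moderate. Put $u_-=u(1+T/k)$, and take any $u_+\in J$ above $\kappa$.

In both cases the definition of level gives three facts. The series $\sum y^-|f|$ converges. The series $\sum_ky^+(k)|a(k)|s_i(k+j)$ converges for each term $a\sigma^j$ of each $L_i$. The sequences $k^{-C}s_iy^-$ are unbounded.

Multiply the relation by $y_N$, sum over $k\geqslant k_0$, and shift the indices. The second fact justifies this rearrangement. The boundary terms involve only indices near $k_0$, so they do not depend on $N$ once $N$ is large. Thus

$$\sum_i\sum_{k=k_0}^Nk^{-C}s_iy^-\leqslant\sum_i\sum_{k\geqslant k_0}s_i\,L_i^*y_N\leqslant\text{const}+\sum_{k\geqslant k_0}y^-|f| .$$

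Letting $N\to\infty$ contradicts the third fact.

Next let $\kappa$ be the highest cut. Let $U=\sum a_i\sigma^{j_i}s_i$, where $a_i\sigma^{j_i}$ is the highest term of $L_i$, so that $a_i>0$. For some $C>0$, the relation gives

$$U(k)\leqslant(k!)^C+k^C\sum_{l=1}^dU(k-l).$$

By induction $U=O((k!)^{C+1})$. This is impossible for sequences $s_i$ of the highest level.

Finally let $\kappa$ be the lowest cut, so that $f=0$. Define $U$ in the same way, using the lowest terms of the $L_i$. Then $U(k)\leqslant k^C\sum_{l=1}^dU(k+l)$ for some $C>0$. For $u=k^{-C-1}$, the sequence $V=U/w_u$ is flat and satisfies

$$0\leqslant V(k)\leqslant (d/k)\sup_{l>k}V(l).$$

Hence $V$ is eventually zero, contrary to $s_i\neq0$. Q.E.D.

For critical classes we need a refinement of Landau's theorem, in which the multipliers may vanish at the abscissa of convergence.

LEMMA 4.1. *Let $Z_i(z)=\sum_{k\geqslant1}c_{ik}k^{-z}$ be finitely many series with nonnegative coefficients, convergent at $z=0$. Let $q_i$ be real polynomials that are positive on some interval $(-\varepsilon,0)$. If $\sum q_iZ_i$ extends holomorphically to a neighbourhood of $0$, then every $Z_i$ converges at some $z<0$.*

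*Proof.* Put $t=-z$ and write $q_i=t^{d_i}r_i(t)$ with $r_i(0)>0$. Let

$$\mu_{i,l}=\sum_kc_{ik}(\log k)^l/l!\,.$$

Let $l_i\geqslant1$ be the first $l$ with $\mu_{i,l}=\infty$, and put $l_i=\infty$ if there is none. For $t<0$ and finite $l\leqslant l_i$, Taylor's formula gives

$$Z_i=\sum_{j<l}\mu_{i,j}t^j+t^lE_{i,l}(t),\tag{4.1}$$

where $E_{i,0}=Z_i$ and, for $l\geqslant1$,

$$E_{i,l}(t)=\sum_kc_{ik}\int_0^{\log k}\frac{(\log k-\tau)^{l-1}}{(l-1)!}\,e^{t\tau}\,d\tau .$$

As $t\uparrow0$, $E_{i,l}$ increases to $\mu_{i,l}$. For $l\geqslant1$ we also have $tE_{i,l}=E_{i,l-1}-\mu_{i,l-1}\to0$.

Suppose that $e=\min(d_i+l_i)$ is finite. Divide $\sum q_iZ_i$ by $t^e$ and use (4.1). We find that

$$\sum_{d_i\leqslant e}r_iE_{i,e-d_i}+\sum_{d_i>e}t^{d_i-e}r_iZ_i$$

agrees, for small $t<0$, with a function meromorphic at $0$. But as $t\uparrow0$ it tends to $+\infty$ and is $o(1/|t|)$, which is impossible.

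So all the $\mu_{i,l}$ are finite. By (4.1), the formal series $\sum_iq_i\sum_l\mu_{i,l}t^l$ is then the Taylor series of a holomorphic function. Put $m_l=\sum_ir_i(0)\mu_{i,l-d_i}$, and let $d$ bound the degrees of the $r_i$. Comparing coefficients gives, for large $l$,

$$m_l\leqslant C^l+C(m_{l-1}+\dots+m_{l-d}).$$

Hence the $\mu_{i,l}$ grow at most geometrically in $l$. Therefore $\sum_kc_{ik}k^t=\sum_l\mu_{i,l}t^l$ is finite for small $t>0$. Q.E.D.

PROPOSITION 4.2. *Assume (H), and let $\kappa$ be a class. For every $u\in\kappa$ there is a weight $\alpha$ such that $(\alpha,P)$ is positive for every $\alpha$-reduced basis $P$ of $M^u$.*

*Proof.* Replace $M$ by $M^u$ and $s$ by $s/w_u$. Then the $s_i$ are moderate but not flat, and $Ls$ is flat for $L\in M$. The numbers

$$\alpha_i=\inf\Big\{\gamma:\sum_ks_i(k)k^{-1-\gamma}<\infty\Big\}$$

are finite. The series $Z_i(z)=\sum_{k\geqslant k_0}s_i(k)k^{-1-\alpha_i-z}$ converges for $\operatorname{Re}z>0$ and diverges for real $z<0$.

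Let $P$ be an $\alpha$-reduced basis, $L$ one of its rows, and $e=\deg_\alpha L$. We have

$$\theta^*k^{-1-\zeta}=(k-1)^{-\zeta}-k^{-\zeta}=\zeta k^{-1-\zeta}+\text{lower powers of }k.$$

It follows that, for some $\delta>0$ and locally uniformly in $z\in\mathbb C$,

$$L_i^*k^{-1-e-z}=k^{-1-\alpha_i-z}\big((\operatorname{in}_\alpha L)_i(z)+O(k^{-\delta})\big).$$

The function $\sum_k(Ls)(k)k^{-1-e-z}$ is entire. Shifting indices for large $\operatorname{Re}z$ and continuing analytically, we conclude that

$$g(z):=P_\alpha(z)Z(z)\quad\text{extends holomorphically to }\operatorname{Re}z>-\delta.\tag{4.2}$$

*Construction of $h$.* Let $I_\infty=\{i:Z_i(0)=\infty\}$. We work in the field of real meromorphic germs at $0$, ordered by their values at small $z>0$. We claim that, for suitable real $c,C>0$, the system

$$P_\alpha\xi=g,\qquad \xi\geqslant b:=cz^{-1}\mathbf 1_{I_\infty}-C\mathbf 1_I\tag{4.3}$$

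has a solution in this field.

By Farkas' lemma, which holds over every ordered field, we must check that $yg\geqslant yP_\alpha b$ whenever $q=yP_\alpha\geqslant0$. The cone of such rows $y$ is finitely generated. Since $P_\alpha$ has independent rows, each nonzero generator can be scaled so that $q$ is holomorphic and $q(0)\neq0$. For small $z>0$ we have $yg=\sum q_iZ_i\geqslant0$. There are two cases.

- If $q_i(0)>0$ for some $i\in I_\infty$, then $yg\to+\infty$ as $z\downarrow0$. So the meromorphic function $yg$ has a pole, and $yg\geqslant qb$ for all small $c$ and all $C>0$.
- Otherwise $z^{-1}q\mathbf 1_{I_\infty}$ is bounded, and $qb<0\leqslant yg$ for large $C$.

Choosing first $c$ and then $C$ proves the claim.

Take a basic solution $\xi$ of (4.3). The maximal minors of $P_\alpha$ have degree at most $\nu$. By Cramer's rule, $\xi$ has a pole of order at most $\nu+1$. Put

$$h(\tau)=\operatorname{Res}_{z=0}\ \xi(z)e^{z\tau}.$$

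This is a polynomial column of degree at most $\nu$, and $P_\alpha(d/d\tau)h=\operatorname{Res}_{z=0}\,g(z)e^{z\tau}=0$. Since $\xi\geqslant b$, each $h_i$ is zero or has a positive leading coefficient, and $h_i\ne0$ for $i\in I_\infty$.

*Construction of $v$.* Let $I'=\{i:h_i=0\}$, so that $Z_i(0)<\infty$ for $i\in I'$. Order $\mathbb R(z)$ by values at small $z<0$.

Suppose that the row space of $P_\alpha$ contains a nonzero row $q=yP_\alpha\geqslant0$ supported in $I'$. Multiplying by the square of a common denominator, we may assume $y$ polynomial. Then $\sum q_iZ_i=yg$ is holomorphic at $0$ by (4.2). Lemma 4.1, applied to the indices with $q_i\neq0$, shows that these $Z_i$ converge at a negative point. This contradicts the definition of $\alpha_i$.

Lemma 1.3 therefore gives a rational column $v(z)$ with $P_\alpha v=0$ and $v_i>0$ for $i\in I'$. Evaluating at $z=-\varepsilon$ gives the second condition of Definition 2.3. Q.E.D.

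PROOF OF THEOREM 3.1. (i) $\Rightarrow$ (ii). Take a trajectory, put $s_0=1$, and let $I$ be the set of $i\geqslant1$ with $s_i\neq0$. Then $I\supset S$, and $(s_i)_{i\in I\cup\{0\}}$ is a solution of $M=M(I)$. Group its entries into sets $I_1,\dots,I_q$ according to their levels $\kappa_1>\dots>\kappa_q$. By (1.1), hypothesis (H) holds for $M_j$, $(s_i)_{i\in I_j}$ and $\kappa_j$.

If $\kappa_j$ is a class, take any $u_j\in\kappa_j$. It is admissible, by Proposition 4.1 in the noncritical case, and by Proposition 4.2 and Lemma 2.1 in the critical case.

To treat the cuts, choose classes $\omega_j$ with $\kappa_j\geqslant\omega_j\geqslant\kappa_{j+1}$ for $1\leqslant j<q$. Let $\kappa_j$ be a cut. Each of its neighbourhoods contains infinitely many classes strictly between $\omega_j$ and $\omega_{j-1}$, where an undefined bound is ignored. Take $u_j$ in such a class, noncritical for $M_j$ and inside a neighbourhood on which the entries of the circuits have constant signs. It is admissible by Proposition 4.1. By construction, $u_1\gg\dots\gg u_q$.

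(ii) $\Rightarrow$ (iii). Apply Proposition 2.2 to $M_j^{u_j}$ when $u_j$ is critical, and Proposition 2.1 to $M_j$ otherwise. In the second case $u_j$ is replaced by a larger element, which can be kept $\ll u_{j-1}$. Thus each $M_j$ has a solution whose entries are asymptotic to sequences $Ck^\beta(\log k)^rw_{u_j}$ with $C>0$, and still $u_1\gg\dots\gg u_q$.

Extend this solution by zero on $I_{j+1}\cup\dots\cup I_q$. By (1.1) and Lemma 1.1(b), it extends further to a solution $f^j$ of $M$ with $f^j/w_{u_j}$ moderate. Put $f=f^1+\dots+f^q$. For $i\in I_j$ we have $f_i^l=0$ when $l<j$, while $f_i^l/w_{u_j}$ is flat when $l>j$. Hence $f_i\sim f_i^j$, and $f_i$ is of Birkhoff type.

The entry $f_0$ is a positive constant, which we normalize to $1$. By Lemma 1.1(b), $f$ extends to a solution $(x,f)$ of (3.2) with $x/w_{u_1}$ moderate. This $x$ is a trajectory as in (iii).

The implication (iii) $\Rightarrow$ (i) is trivial. The set $I$ is the same in the two constructions above, which proves the last assertion. Q.E.D.

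## § 5. CASE WHERE THE COEFFICIENTS ARE ALGEBRAIC FUNCTIONS

Let $\mathbb F_0$ consist of the elements of $\mathbb F$ that are algebraic over $\mathbb Q(k)$, and put $R_0=\mathbb F_0[\sigma]$. An element of $\mathbb F_0$ is specified by a polynomial equation and the choice of a real branch. The field operations, the shift and the sign are computable. So are the Puiseux coefficients, which are real algebraic numbers.

THEOREM 5.1. *There is an algorithm that decides whether a given system (3.1) with coefficients in $\mathbb F_0$ is eventually consistent.*

Condition (ii) of Theorem 3.1 quantifies over infinitely many classes and infinitely many bases. The next two lemmas reduce each of these to a finite choice.

LEMMA 5.1. *Let $L\in R_0$ be nonzero.*

(a) *The critical classes of $L$ have representatives in $\mathbb F_0$, and these can be computed.*

(b) *The sign of $L[u]$ is constant on every interval $[u_1,u_2]$ of $\mathbb F_+$ that meets no critical class.*

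*Proof.* (a) Up to $\approx$, a nonzero formal series $v$ is determined by the finite sum of its terms of exponent greater than $\deg v-1$. By (1.4), the sums obtained from the nonzero $v_j$ in (1.3) depend only on $L$. They are therefore permuted by the automorphisms of $\mathbb C$ fixing the algebraic numbers. As there are finitely many of them, their coefficients are algebraic.

The number of nonzero $v_j$ is the difference between the highest and the lowest power of $\sigma$ in $L$. Enumerate all truncated sums $v$ of the above form with algebraic coefficients, until the degrees of the polynomials $\operatorname{in}L^v$ add up to this number. Among the sums that contribute, the real positive ones represent the critical classes.

(b) Let $X$ be the set of $u\in\mathbb F_+$ such that $u\leqslant u_1$ or the sign is constant on $[u_1,u]$. It is an initial segment. Suppose that $u_2\notin X$. Let $\kappa$ be the class that meets both $X$ and its complement, if there is one, and otherwise the cut defined by $X$. This level is not critical. Lemma 1.2 gives a neighbourhood $[u',u'']$ of $\kappa$ on which the sign is constant. But $u'\in X$ and $u''\notin X$, a contradiction. Q.E.D.

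The next statement is analogous to the finiteness of the Gröbner fan [18].

LEMMA 5.2. *Let $M\subset R^I$ be given by generators over $R_0$. One can compute a finite family of bases of $M$ over $R_0$ such that, for every $\alpha\in\mathbb R^I$, at least one of them is $\alpha$-reduced.*

*Proof.* The bases of $M$ over $R_0$ can be enumerated as $P^1,P^2,\dots$, by enumerating pairs of mutually inverse matrices over $R_0$. For each $l$, the assertion that every weight $\alpha$ makes one of $P^1,\dots,P^l$ reduced is a first-order sentence about real numbers with algebraic parameters. It is decidable by Tarski's theorem [19]. So it suffices to show that the assertion holds for some $l$.

Suppose not, and choose $\alpha^l$ for which none of $P^1,\dots,P^l$ is reduced. Let the generators of $M$ have coefficients that are series in $k^{-1/p}$. Pass to a subsequence along which each difference $\alpha_i^l-\alpha_j^l$ does one of three things: it tends to $+\infty$ or to $-\infty$; it is a fixed element of $p^{-1}\mathbb Z$; or it stays strictly between two fixed consecutive elements of $p^{-1}\mathbb Z$. Group together the indices whose differences are bounded. This gives an ordered partition $I_1,\dots,I_q$, with the largest weights first.

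Consider a basis of $M_j$ whose coefficients are series in $k^{-1/p}$. Along the subsequence, the indices at which each row attains its $\alpha^l$-degree do not change. The indicial matrix splits into blocks according to the values of $\alpha_i^l$ modulo $p^{-1}\mathbb Z$. As $l$ varies, each block changes only by a translation of $z$. So if the basis is reduced for one weight of the subsequence, it is reduced for all of them.

By the Euclidean algorithm, Lemma 2.1 and Remark 2.1, each $M_j$ has such a reduced basis over $R_0$. Lift its rows to rows of $M$ over $R_0$ supported in $I_j\cup\dots\cup I_q$. Together, the lifted rows form a basis of $M$.

For large $l$, a row lifted from $M_j$ attains its $\alpha^l$-degree only in $I_j$. The indicial matrix is then block diagonal, with independent rows. So this fixed basis is $\alpha^l$-reduced for arbitrarily large $l$, contrary to the choice of $\alpha^l$. Q.E.D.

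PROOF OF THEOREM 5.1. Run through all sets $I\supset S$ and all ordered partitions of $I\cup\{0\}$. For each of them, compute bases and circuits of the modules $M_j=M(I)_j$ by the Euclidean algorithm in $R_0$.

Using Lemma 5.1(a), form a finite list of positive elements of $\mathbb F_0$ as follows. Include one representative of each class that is critical for some $M_j$. These classes divide the remaining ones into finitely many intervals. From each interval, including the unbounded ones, include representatives of $q$ distinct classes.

For every chain $u_1\gg\dots\gg u_q$ from the list, test each $u_j$.

- If $u_j$ is noncritical for $M_j$, test the sign condition by evaluating the circuits.
- If $u_j$ is critical for $M_j$, compute the family of Lemma 5.2 for $M_j^{u_j}$. Test whether some basis $P$ in this family has a weight $\alpha$ for which $(\alpha,P)$ is positive. Since the degree of $h$ in Definition 2.3 is bounded, this is again decidable by Tarski's theorem.

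Answer "yes" if and only if some chain passes all its tests. The procedure terminates, and an affirmative answer is correct by Theorem 3.1.

Conversely, suppose that there is a trajectory, and take the partition and chain constructed in the proof of (i) $\Rightarrow$ (ii). At critical classes, Proposition 4.2 allows any representative and any reduced basis. We may therefore use the listed representative and a basis from the computed family. By Lemma 5.1(b), the other $u_j$ can be moved to listed elements without changing the signs of the circuits or the order of the chain. The answer is therefore affirmative. Q.E.D.

COROLLARY 5.1. *The following questions are decidable for data in $\mathbb F_0$.*

1. *Does a given finite system of linear difference equations and inequalities, of any order, have an eventually positive solution?*
2. *Given a positive $u\in\mathbb F_0$, does (3.1) have a trajectory with $x_k=O(w_u(k))$? In particular, does it have a bounded trajectory?*
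3. *Given $\gamma\in\mathbb Q$ and a function $g$ that is the maximum of finitely many affine functions with rational coefficients, does (3.1) have a trajectory with $g(x_k)\leqslant\gamma$ for all large $k$?*

*For such $g$, the infimum of $\limsup_{N\to\infty}g(x_N)$ over all trajectories can be computed to any prescribed accuracy, provided that it is finite.*

*Proof.* Questions 1 and 3 are instances of Theorem 5.1. For question 2, adjoin a variable $y$ with $y_{k+1}=u(k)y_k$ and the inequalities $-y_k\leqslant x_k^i\leqslant y_k$. The answer to question 3 is affirmative when $\gamma$ exceeds the infimum and negative when $\gamma$ is below it. The last assertion follows by bracketing and bisection. Q.E.D.

*Remark 5.1.* The last assertion concerns the infinite-horizon form of the problem studied in [1], in which the initial state is also free. If the initial time and state are prescribed, consistency contains the positivity problem for linear recurrence sequences. Our results do not decide that problem.

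## REFERENCES

1. Pham Huu Sach. *Optimization of discrete systems.* Acta Mathematica Vietnamica, vol. 8, N°1, 1983.
2. Ben-Amram A. M., Genaim S., Ouaknine J., Worrell J. *Termination analysis of linear-constraint programs.* arXiv:2509.06752, 2025.
3. Tiwari A. *Termination of linear programs.* CAV 2004, Lecture Notes in Comput. Sci., vol. 3114, 70–82.
4. Braverman M. *Termination of integer linear programs.* CAV 2006, Lecture Notes in Comput. Sci., vol. 4144, 372–385.
5. Leike J., Heizmann M. *Geometric nontermination arguments.* TACAS 2018; arXiv:1609.05207.
6. Guilmant Q., Lefaucheux E., Ouaknine J., Worrell J. *The 2-dimensional constraint loop problem is decidable.* ICALP 2024; arXiv:2405.12992.
7. *Termination is decidable for linear constraint loops over the reals.* Preprint, arXiv:2612.11770, 2026.
8. *On the termination of linear constraint loops.* Preprint, arXiv:2612.20477, 2026.
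9. Birkhoff G. D., Trjitzinsky W. J. *Analytic theory of singular difference equations.* Acta Math., vol. 60, 1933, 1–89.
10. Agarwal R. P., Bohner M., Grace S. R., O'Regan D. *Discrete oscillation theory.* Hindawi, New York, 2005.
11. Mitidieri E., Pohozaev S. I. *A priori estimates and blow-up of solutions to nonlinear partial differential equations and inequalities.* Proc. Steklov Inst. Math., vol. 234, 2001.
12. Hardy G. H., Riesz M. *The general theory of Dirichlet's series.* Cambridge University Press, 1915.
13. Goodearl K. R., Warfield R. B. *An introduction to noncommutative Noetherian rings.* 2nd ed., Cambridge University Press, 2004.
14. Praagman C. *The formal classification of linear difference operators.* Indag. Math., vol. 45, 1983, 249–261.
15. van der Put M., Singer M. F. *Galois theory of difference equations.* Lecture Notes in Math., vol. 1666, Springer, 1997.
16. Fuchs L. *Partially ordered algebraic systems.* Pergamon Press, Oxford, 1963.
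17. Abramov S. A. *EG-eliminations.* J. Difference Equations Appl., vol. 5, 1999, 393–433.
18. Mora T., Robbiano L. *The Gröbner fan of an ideal.* J. Symbolic Comput., vol. 6, 1988, 183–208.
19. Tarski A. *A decision method for elementary algebra and geometry.* 2nd ed., University of California Press, Berkeley, 1951.
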